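\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\langle M\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{Sharp Comparison Constants for Path-Complete\\ Lyapunov Functions with Copositive Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
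\maketitle

\begin{abstract}
For positive linear switching systems, every path-complete graph gives an upper bound on the joint spectral radius through linear copositive norms. Lifts tell when one graph always gives a better bound than another. This paper asks by how much the two bounds can differ. For path-complete graphs $\cG$ and $\cH$, with $\cH$ strongly connected, we determine the worst-case ratio of the bound of $\cH$ to that of $\cG$, over nonnegative matrices of all dimensions. It is the exponential growth rate of the number of tokens needed to follow the paths of $\cH$ in $\cG$. It is also the least loss of a concave formula that converts certificates for $\cG$ into certificates for $\cH$. In a four-node example, a geometric mean is optimal and no finite combination of sums and minima approaches it. The ratio can be computed to any accuracy. However, for every number $M\geq2$ of modes and a dense set of thresholds in $(1,M)$, it is undecidable whether the ratio exceeds the threshold, even when $\cH$ has one node.
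\end{abstract}

\section{Introduction}

We consider \emph{positive linear switching systems}
\begin{equation}\label{eq:system}
x(k+1)=A_{\sigma(k)}x(k),
\end{equation}
where $\cA=(A_1,\dots,A_M)$ is a tuple of nonnegative $n\times n$ matrices and $\sigma:\N\to\{1,\dots,M\}$ is an arbitrary switching signal. The worst-case growth rate of \eqref{eq:system} is the \emph{joint spectral radius} (JSR) $\rho(\cA)$, see \cite{Jun}. The \emph{path-complete Lyapunov functions} of Ahmadi et al.\ \cite{AJPR} bound it from above. One chooses a labeled graph $\cG$, whose edges stand for Lyapunov inequalities, and a \emph{template} in which to solve them. With the template of \emph{linear copositive norms}, the inequalities are linear for each fixed rate, and the best certified rate is a bound $\rho_\cG(\cA)\geq\rho(\cA)$.

Since many graphs are available, one needs to compare them. Philippe et al.\ \cite{PAAJ} gave a sufficient condition for one graph to be better than another, and Philippe and Jungers \cite{PJ} characterized the order that holds for all templates. Debauche, Della Rossa and Jungers \cite{DDJ} introduced the sum, min and max \emph{lifts}, which are valid for templates closed under the corresponding operations, and applied them to copositive norms. They then proved that these lifts characterize the associated orders \cite{DDJ22,DDJ23}. Other lifts are studied in \cite{JJ,NJ}. These comparison results are qualitative. Quantitative guarantees, such as those of \cite{BN,PJB,AJPR,GS,DDJ}, compare particular bounds with the JSR itself.

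The numerical example of \cite{DDJ} suggests a different question. There, a subgraph of the max lift lowers a bound from $1.3075$ to $1.2716$ for one pair of matrices. \emph{How much can such a lift gain at best?} More generally, given two graphs, ordered or not, what is the least constant $\kappa(\cG,\cH)$ such that
\[
\rho_\cH(\cA)\leq\kappa(\cG,\cH)\,\rho_\cG(\cA)
\]
for all nonnegative tuples $\cA$ of all dimensions? The known order corresponds to $\kappa=1$. We are not aware of an earlier study of this constant.

We determine $\kappa(\cG,\cH)$ for all path-complete graphs such that $\cH$ is strongly connected. An opponent walks in $\cH$, and we follow the labels with several tokens in $\cG$, discarding those that cannot move. If $T_k$ tokens are needed to last $k$ rounds, then $\kappa=\lim T_k^{1/k}$. Moreover, a single concave formula, independent of the system, converts every certificate for $\cG$ into one for $\cH$ at the cost of the factor $\kappa$ (Theorem~\ref{thm:main}). When $\kappa=1$ a minimum suffices, but in general finite combinations of sums and minima do not (Proposition~\ref{prop:geo}). We then show that $\kappa$ is computable to any accuracy (Theorem~\ref{thm:approx}). The equality $\kappa=1$ can be tested in polynomial time, whereas $\kappa\leq\lambda$ is undecidable for every $M\geq2$ and a dense set of fixed thresholds $\lambda\in(1,M)$ (Theorem~\ref{thm:undec}). For the two graphs in the example of \cite{DDJ}, the largest possible gain is the golden ratio.

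Several of our tools come from elsewhere. The token game is a two-graph version of the explorability game for automata of Hazard, Idir and Kuperberg \cite{HIK}. Token budgets that depend on the length of the word appear in \cite{BL}, and randomized resolution of nondeterminism in \cite{HPT,PPS}. Concave homogeneous functions are known as \emph{antinorms} in the theory of the lower spectral radius \cite{GP}. Separating two graphs with matrices built from one of them is an idea of \cite{PJ}.

Section~\ref{sec:prelim} defines the comparison constant, and Section~\ref{sec:lifts} characterizes it. Section~\ref{sec:comp} treats its computation and returns to the example of \cite{DDJ}. Two results from automata theory are recalled, without proof, in Appendix~\ref{sec:app}.

\medskip
\noindent\textbf{Notation:} We write $\M:=\{1,\dots,M\}$. Inequalities between vectors or matrices are entrywise, and entries are often written $v(z)$ and $A(z,z')$. The all-ones vector is $\one$, and $\e_i$ is the $i$-th canonical vector. The length of a path $p$ is $|p|$, and $\varnothing$ denotes the empty path or word.

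\section{Preliminaries}\label{sec:prelim}

A graph on $\M$ is a pair $\cG=(S,E)$ with $S$ finite and $E\subseteq S\times S\times\M$. The edge $(s,t,i)$ goes from $s$ to $t$ and has label $i$. The graph is \emph{path-complete} if every finite word over $\M$ labels some path. The \emph{common Lyapunov function graph} $\cG_0$ has one node and one loop per label. The graph $\cG^\top$ is obtained by reversing all edges.

A vector $v\in\R^n_{>0}$ defines the \emph{primal copositive norm} $x\mapsto v^\top x$ on $\R^n_{\geq0}$. As in \cite{DDJ}, we denote this template by $\cP$, and the set of $M$-tuples of nonnegative square matrices of any common size by $\cL$.

\begin{defn}[Path-complete bound]
A \emph{certificate of rate $\gamma>0$} for $\cG=(S,E)$ and $\cA\in\cL$ is a family $(v_s)_{s\in S}$ in $\R^n_{>0}$ such that
\[
\forall\,(s,t,i)\in E:\quad A_i^\top v_t\leq\gamma v_s .
\]
The infimum of the rates of such certificates is denoted by $\rho_\cG(\cA)$.
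\end{defn}

If $\cG$ is path-complete, then $\rho(\cA)\leq\rho_\cG(\cA)\leq\rho_{\cG_0}(\cA)$, see \cite{AJPR,DDJ}. The order $\cG\leq_{\cP,\cL}\cH$ of \cite{DDJ} means that every $\cA\in\cL$ with a certificate of rate $1$ for $\cG$ also has one for $\cH$. We refine it as follows.

\begin{defn}[Comparison constant]
For path-complete graphs $\cG$ and $\cH$ on $\M$, let
\[
\kappa(\cG,\cH):=\inf\{c\geq0\mid\rho_\cH(\cA)\leq c\,\rho_\cG(\cA)\text{ for all }\cA\in\cL\}.
\]
\end{defn}

\begin{prop}\label{prop:basic}
For all path-complete graphs on $\M$, we have $1\leq\kappa(\cG,\cH)\leq M$.
\end{prop}

\begin{proof}
For $n=1$ and $A_1=\dots=A_M=1$, both bounds equal $1$. The upper bound is the argument of \cite{BN}. Let $A=\sum_iA_i$. For each $\gamma>\rho(A)$ there is a positive vector $v$ with $A^\top v\leq\gamma v$. Hence $\rho_\cH(\cA)\leq\rho_{\cG_0}(\cA)\leq\rho(A)\leq M\rho(\cA)\leq M\rho_\cG(\cA)$.
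\end{proof}

\begin{rem}[Dual norms]\label{rem:dual}
For the \emph{dual copositive norms} $x\mapsto\max_zx(z)/v(z)$, the edge $(s,t,i)$ encodes $A_iv_s\leq\gamma v_t$, see item $(4^d)$ in \cite[Section 4.1]{DDJ}. The resulting bound is $\rho^\star_\cG(\cA)=\rho_{\cG^\top}(A_1^\top,\dots,A_M^\top)$. The comparison constant for dual norms is therefore $\kappa(\cG^\top,\cH^\top)$, and all our results apply to it after reversing the edges. \hfill$\triangle$
\end{rem}

\begin{assum}\label{ass}
The graphs $\cG=(S,E)$ and $\cH=(Q,F)$ are path-complete on $\M$, and $\cH$ is strongly connected.
\end{assum}

This assumption holds throughout. It is weaker than the standing assumption of \cite{DDJ}, where both graphs are strongly connected and lose path-completeness when any edge is removed.

\section{Lifts with Losses}\label{sec:lifts}

A node of the $T$-sum lift of $\cG$ is a placement of $T$ tokens on $S$, and an edge of that lift moves every token along an edge with the same label. We now allow tokens to be discarded. Each token reacts to a path of $\cH$ that is revealed one edge at a time.

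\begin{defn}[Strategies and covers]
A \emph{strategy at $q\in Q$} is a map $\pi$ from the finite paths of $\cH$ starting at $q$ to $S\cup\{\bot\}$ such that $\pi(\varnothing)\in S$ and, for every such path $pe$ whose last edge $e$ has label $i$,
\[
\pi(pe)\neq\bot\ \Longrightarrow\ (\pi(p),\pi(pe),i)\in E .
\]
It \emph{survives} $p$ if $\pi(p)\neq\bot$. A \emph{$k$-cover at $q$} is a finite family of strategies at $q$ such that each path of length $k$ from $q$ is survived by at least one of them. We denote by $T_k$ the least integer such that every $q\in Q$ has a $k$-cover with at most $T_k$ members.
\end{defn}

Since $\cG$ is path-complete, each path is survived by some strategy, so $1\leq T_k\leq|F|^k$. If $\pi$ survives $p$, then it survives every prefix of $p$, and its \emph{residual} $p'\mapsto\pi(pp')$ is a strategy at the end of $p$.

The lifts of \cite{DDJ} come with formulas, such as sums or minima, that turn one certificate into another. The next definition allows any concave homogeneous formula, and a loss in the rate.

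\begin{defn}[Transfer]
A \emph{transfer from $\cG$ to $\cH$ with loss $\lambda$} is a family $(\Phi_q)_{q\in Q}$ of concave functions $\R^S_{>0}\to\R_{>0}$, positively homogeneous of degree one, such that for all $(q,q',i)\in F$ and $x,y\in\R^S_{>0}$,
\begin{equation}\label{eq:transfer}
\big[\,y_t\leq x_s\text{ for all }s,t\text{ with }(s,t,i)\in E\,\big]\ \Longrightarrow\ \Phi_{q'}(y)\leq\lambda\,\Phi_q(x).
\end{equation}
\end{defn}

Our main result shows that both notions describe the comparison constant exactly.

\begin{thm}\label{thm:main}
Let $\cG$ and $\cH$ be path-complete, with $\cH$ strongly connected. Then
\[
\kappa(\cG,\cH)=\lim_{k\to\infty}T_k^{1/k}=\min\{\lambda\mid\text{there is a transfer from $\cG$ to $\cH$ with loss }\lambda\}.
\]
Moreover, if $(\Phi_q)$ is a transfer with loss $\lambda$ and $(v_s)$ is a certificate of rate $\gamma$ for $\cG$ and $\cA\in\cL$, then
\begin{equation}\label{eq:formula}
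w_q(z):=\Phi_q\big((v_s(z))_{s\in S}\big),\qquad q\in Q,\ z\in\langle n\rangle,
\end{equation}
is a certificate of rate $\lambda\gamma$ for $\cH$ and $\cA$.
\end{thm}

The proof occupies the next three subsections. We show that the limit exists, that it is the loss of a transfer, and that suitable matrices approach it.

\subsection{The growth rate of covers}

A \emph{bundle} of length $k\geq1$ is a nonempty set $W$ of paths of $\cH$ of length $k$ with a common origin. Let $\beta(W)$ be the largest fraction of $W$ that one strategy can survive. Let $\beta_k$ be the minimum of $\beta(W)$ over bundles of length $k$. Then $|F|^{-k}\leq\beta_k\leq1$, and we set
\[
\tau:=\sup_{k\geq1}\beta_k^{-1/(k+|Q|)}\in[1,\infty).
\]
The \emph{closure} $\widehat W$ of $W$ is obtained by appending to each member a shortest path back to the origin. It consists of $|W|$ closed paths of length at most $k+|Q|$. None is a prefix of another, since they differ within their first $k$ edges. No strategy survives more than a fraction $\beta(W)$ of $\widehat W$.

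\begin{lem}\label{lem:limit}
We have $\lim_kT_k^{1/k}=\lim_k\beta_k^{-1/k}=\tau$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:greedy}
1/\beta_k\leq T_k\leq(1+k\ln|F|)/\beta_k .
\end{equation}
Given a bundle of length $k$, some member of a smallest $k$-cover at its origin survives at least a fraction $1/T_k$ of it. This gives the left inequality. The right one is the greedy covering argument \cite{Lov}. Fix $q$, and repeatedly add a strategy that survives at least a fraction $\beta_k$ of the uncovered paths of length $k$ from $q$. After $T$ steps, at most $|F|^k\exp(-\beta_kT)$ paths remain. This is less than $1$ for $T=\lfloor k\ln|F|/\beta_k\rfloor+1$, which proves \eqref{eq:greedy}. As $1/\beta_k\leq\tau^{k+|Q|}$, we obtain $\limsup T_k^{1/k}\leq\tau$.

Now take $W$ of length $k$ with $\beta(W)=\beta_k$. Given $K$, let $m=\lfloor K/(k+|Q|)\rfloor$, and concatenate $m$ independent uniformly chosen members of $\widehat W$. By considering residuals, we see that a strategy survives this random path with probability at most $\beta_k^m$. Each outcome extends to a path of length $K$, so it is survived by a member of any $K$-cover at the origin of $W$. Thus $T_K\beta_k^m\geq1$. Letting $K\to\infty$ and taking the supremum over $k$ gives $\liminf T_K^{1/K}\geq\tau$. The statement on $\beta_k$ follows from \eqref{eq:greedy}.
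\end{proof}

\subsection{From covers to certificates}

\begin{lem}\label{lem:exists}
There is a transfer from $\cG$ to $\cH$ with loss $\tau$.
\end{lem}

\begin{proof}
Think of $x_s$ as the price of a token placed at $s$. For $k\geq0$, let
\[
\Psi^k_q(x):=\inf\Big\{\sum_{\pi\in\Pi}x_{\pi(\varnothing)}\ \Big|\ \Pi\text{ is a $k$-cover at }q\Big\}.
\]
This is an infimum of linear forms, hence concave and homogeneous, and
\[
\min_sx_s\leq\Psi_q^k(x)\leq T_k\max_sx_s .
\]
Let $e=(q,q',i)\in F$, and let $x,y$ satisfy the premise of \eqref{eq:transfer}. In a $(k+1)$-cover at $q$, keep the strategies $\pi$ that survive $e$. Their residuals form a $k$-cover at $q'$, and $y_{\pi(e)}\leq x_{\pi(\varnothing)}$ for each of them. Therefore $\Psi^k_{q'}(y)\leq\Psi^{k+1}_q(x)$. For $\lambda>\tau$, the series
\[
\Phi_q^\lambda:=\sum_{k\geq0}\lambda^{-k}\Psi^k_q
\]
converges by Lemma~\ref{lem:limit}, and the last inequality shows that it is a transfer with loss $\lambda$.

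It remains to let $\lambda$ decrease to $\tau$. Rescale the family so that $\max_q\Phi^\lambda_q(\one)=1$. Taking $x=y=\one$ in \eqref{eq:transfer} and using strong connectivity, we get $\Phi^\lambda_q(\one)\geq\lambda^{-|Q|}$ for all $q$. The functions are nondecreasing and homogeneous, so
\[
\lambda^{-|Q|}\min_sx_s\leq\Phi^\lambda_q(x)\leq\max_sx_s .
\]
A pointwise bounded sequence of concave functions on an open convex set has a pointwise convergent subsequence \cite[Theorem 10.9]{Roc}. Along a suitable sequence $\lambda\downarrow\tau$, the limits are positive, concave and homogeneous, and satisfy \eqref{eq:transfer} with loss $\tau$.
\end{proof}

\begin{lem}\label{lem:valid}
The last assertion of Theorem~\ref{thm:main} holds. In particular, every transfer has loss at least $\kappa(\cG,\cH)$.
\end{lem}

\begin{proof}
Write $v(z):=(v_s(z))_{s\in S}$. Fix $(q,q',i)\in F$ and a coordinate $z$. If column $z$ of $A_i$ is zero, then $(A_i^\top w_{q'})(z)=0$. Otherwise $y:=\sum_{z'}A_i(z',z)v(z')$ lies in $\R^S_{>0}$, and $y_t=(A_i^\top v_t)(z)\leq\gamma v_s(z)$ whenever $(s,t,i)\in E$. A concave homogeneous function is superadditive. Hence, by \eqref{eq:transfer},
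\[
(A_i^\top w_{q'})(z)=\sum_{z'}A_i(z',z)\Phi_{q'}(v(z'))\leq\Phi_{q'}(y)\leq\lambda\Phi_q(\gamma v(z))=\lambda\gamma\,w_q(z).\qedhere
\]
\end{proof}

\subsection{From bundles to matrices}

For the converse, we build a Markov chain that keeps reading random members of $\widehat W$, and we split its transition matrix according to the label being read.

\begin{lem}\label{lem:matrices}
For every bundle $W$ of length $k$, there is $\cA\in\cL$ such that $\rho_\cH(\cA)\geq1$ and $\rho_\cG(\cA)\leq\beta(W)^{1/(k+|Q|)}$.
\end{lem}

\begin{proof}
Let $Z$ be the set of nonempty prefixes of members of $\widehat W$, including these members. For $z\in Z\cup\{\varnothing\}$, let $\nu(z)$ count the members with prefix $z$. Define a stochastic matrix $P$ on $Z$ by
\[
P(z,ze)=\frac{\nu(ze)}{\nu(z)}\quad(z\notin\widehat W,\ ze\in Z),\qquad
P(z,e)=\frac{\nu(e)}{\nu(\varnothing)}\quad(z\in\widehat W,\ e\in Z),
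\]
where $e$ denotes a single edge and all other entries are zero. Let $\ell(z)$ and $o(z)$ be the label and the origin of the last edge of $z$. Define $\cA$ on $\R^Z$ by
\[
(A_i^\top v)(z):=\begin{cases}(Pv)(z)&\text{if }\ell(z)=i,\\0&\text{otherwise.}\end{cases}
\]

\emph{The bound for $\cH$.} Let $(w_q)$ be a certificate of rate $\gamma$ for $\cH$, and put $h(z):=w_{o(z)}(z)>0$. If the last edge of $z$ is $(q,q',i)$, then $o(z')=q'$ whenever $P(z,z')>0$. So $(Ph)(z)=(A_i^\top w_{q'})(z)\leq\gamma h(z)$. At a minimizer of $h$, this gives $\gamma\geq1$.

\emph{The bound for $\cG$.} Set $\theta_t(z):=1$ for $z\in\widehat W$ and $t\in S$. By backward induction on $|z|$, define
\begin{align*}
\alpha_s(z)&:=\max\{\theta_t(z)\mid(s,t,\ell(z))\in E\}&&(z\in Z),\\
\theta_t(z)&:=\sum_{e:\,ze\in Z}\frac{\nu(ze)}{\nu(z)}\,\alpha_t(ze)&&\big(z\in(Z\cup\{\varnothing\})\setminus\widehat W\big),
\end{align*}
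where an empty maximum is $0$. Consider the strategy that starts at $t$, always moves to a maximizer in the first line, and gives up when there is none or when the path leaves $Z$. It survives a fraction $\theta_t(\varnothing)$ of $\widehat W$. Thus $\theta_t(\varnothing)\leq\beta(W)$.

Let $L=k+|Q|$, fix $\varepsilon>0$, and put
\[
\gamma:=\Big(\frac{\beta(W)+\varepsilon}{1+\varepsilon}\Big)^{1/L}\leq1,\qquad v_s(z):=\gamma^{|z|}\big(\alpha_s(z)+\varepsilon\big)>0 .
\]
Take $(s,t,i)\in E$ and $z\in Z$ with $\ell(z)=i$. If $z\notin\widehat W$, then
\[
(Pv_t)(z)=\gamma^{|z|+1}(\theta_t(z)+\varepsilon)\leq\gamma v_s(z).
\]
If $z\in\widehat W$, then $\alpha_s(z)=1$ and $|z|\leq L$, so
\[
(Pv_t)(z)=\gamma(\theta_t(\varnothing)+\varepsilon)\leq\gamma^{L+1}(1+\varepsilon)\leq\gamma v_s(z).
\]
Hence $(v_s)$ is a certificate of rate $\gamma$ for $\cG$, and we let $\varepsilon\to0$.
\end{proof}

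\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:matrices} gives $\kappa\geq\tau$. By Lemmas~\ref{lem:exists} and~\ref{lem:valid}, some transfer has loss $\tau$ and every transfer has loss at least $\kappa$. So $\kappa=\tau$ is the least loss. Lemma~\ref{lem:limit} identifies it with the limit.
\end{proof}

\begin{exmp}[De Bruijn graphs]
For $l\geq1$, let $\mathcal D_l$ have node set $\M^l$, with an edge of label $i_1$ from $(i_1,\dots,i_l)$ to each $(i_2,\dots,i_l,j)$. Let $\mathcal D_0=\cG_0$. These are the dual De Bruijn graphs, which give the convergent hierarchy for primal norms in \cite{DDJ}. Take $\cG=\mathcal D_{l+1}$ and $\cH=\mathcal D_l$, and let $W$ consist of all paths of length $k>l$ from one node of $\cH$.

After $j$ rounds, the position of a token commits it to the label of round $j+l+1$. For a uniform member of $W$, this label is determined by edge $j+1$ and is uniform given the first $j$ edges. Survival requires $k-l$ correct guesses, so $\beta(W)\leq M^{l-k}$. With Proposition~\ref{prop:basic}, we get $\kappa(\mathcal D_{l+1},\mathcal D_l)=M$. Every step of the hierarchy thus has the largest possible comparison constant. \hfill$\triangle$
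\end{exmp}

\subsection{Minima, sums and geometric means}

The min lift of \cite{DDJ} \emph{simulates} $\cH$ if there are nonempty sets $R(q)\subseteq S$, $q\in Q$, with the following property: for all $(q,q',i)\in F$ and $s\in R(q)$, some $t\in R(q')$ satisfies $(s,t,i)\in E$. The lossless case of Theorem~\ref{thm:main} gives back the characterization of the order by the min lift, which is due to \cite{DDJ22}. We include it for comparison with the results that follow.

\begin{cor}\label{cor:one}
Under Assumption~\ref{ass}, the following are equivalent and can be tested in polynomial time: (i) the min lift of $\cG$ simulates $\cH$; (ii) $\cG\leq_{\cP,\cL}\cH$; (iii) $\kappa(\cG,\cH)=1$.
\end{cor}

\begin{proof}
Under (i), the functions $\Phi_q(x)=\min_{s\in R(q)}x_s$ form a transfer with loss $1$, which gives (ii). Rescaling $\cA$ shows that (ii) implies (iii).

Let $R_0(q)=S$. Let $R_{k+1}(q)$ be the set of nodes $s$ such that, for each $(q,q',i)\in F$, some $t\in R_k(q')$ satisfies $(s,t,i)\in E$. Then $R_k(q)$ is the set of starting nodes of strategies that survive all paths of length $k$ from $q$. These sets decrease, so they stabilize within $|S||Q|$ steps. If all limit sets are nonempty, they witness (i). Otherwise $\beta_k<1$ for some $k$, and $\kappa=\tau>1$.
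\end{proof}

Call a transfer \emph{polyhedral} if each $\Phi_q$ is a minimum of finitely many linear forms with nonnegative coefficients. This class contains every finite expression in sums, minima and positive multiples, and hence every formula obtained by iterating the sum and min lifts with weights. Once losses are allowed, the class is too small, even approximately.

\begin{prop}\label{prop:geo}
Let $M=3$, and let $\cG$ have nodes $a_1,a_2,b_1,b_2$ and edges
\[
(a_i,a_j,i),\quad(b_j,b_j,i),\quad(a_j,b_j,3),\quad(b_j,a_j,3)\qquad(i,j\in\{1,2\}).
\]
Then $\kappa(\cG,\cG_0)=\sqrt2$, and
\[
\Phi(x)=\sqrt{(x_{a_1}+x_{a_2})(x_{b_1}+x_{b_2})}
\]
is an optimal transfer. Every polyhedral transfer from $\cG$ to $\cG_0$ has loss at least $2$.
\end{prop}

\begin{proof}
Each node has an incoming edge of each label, so $\cG$ is path-complete. Under the premise of \eqref{eq:transfer}, labels $1$ and $2$ at most double the first factor and do not increase the second. Label $3$ bounds each factor of $y$ by the other factor of $x$. So $\Phi$ has loss $\sqrt2$.

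Now let $\Phi$ be any transfer, with loss $\lambda$, scaled so that $\Phi(\one)=1$. Put $f(\xi,\eta):=\Phi(\xi,\xi,\eta,\eta)$. Labels $1$ and $2$ give, for all $\varepsilon>0$,
\[
f(\xi,\eta)\leq\lambda\Phi(\xi,\varepsilon,\eta,\eta),\qquad f(\xi,\eta)\leq\lambda\Phi(\varepsilon,\xi,\eta,\eta).
\]
Averaging, and using concavity and continuity, we obtain $f(\xi,\eta)\leq\lambda f(\xi/2,\eta)$. Label $3$ gives $f(\xi,\eta)\leq\lambda f(\eta,\xi)$. Thus $1\leq\lambda^mf(2^{-m},1)\leq\lambda^{m+1}f(1,2^{-m})$ and $f(2^m,1)\leq\lambda^m$. By homogeneity,
\[
\lambda^{-m-1}\leq f(1,2^{-m})\leq(\lambda/2)^m\qquad\text{for all }m\geq1 .
\]
This forces $\lambda\geq\sqrt2$, so $\kappa=\sqrt2$ by Theorem~\ref{thm:main}. If $\Phi$ is polyhedral, then $f(1,\eta)=c+c'\eta$ for all small $\eta>0$, with $c,c'\geq0$. If $c>0$, the upper estimate forces $\lambda\geq2$. If $c=0$, the lower estimate does.
\end{proof}

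\begin{rem}
Condition \eqref{eq:transfer} is necessary for a formula of the form \eqref{eq:formula} to work for all systems with the factor $\lambda$. Given $x,y,i$ as in its premise, take $n=2$, $A_i^\top=\e_1\e_2^\top$, and $A_j=0$ for $j\neq i$. Then $v_s=(x_s,y_s)^\top$ is a certificate of rate $1$, and the first coordinate of $A_i^\top w_{q'}\leq\lambda w_q$ is the conclusion of \eqref{eq:transfer}. \hfill$\triangle$
\end{rem}

\section{Computation of the Comparison Constant}\label{sec:comp}

\subsection{Approximation with arbitrary accuracy}

Bundles give lower bounds that converge to $\kappa$. For upper bounds one might enumerate polyhedral transfers, but by Proposition~\ref{prop:geo} their losses need not converge to $\kappa$. We show instead that a long bundle can be replaced by a chain of short ones at a small cost.

\begin{thm}\label{thm:approx}
There is an algorithm that, given path-complete graphs $\cG,\cH$ with $\cH$ strongly connected and a rational $\varepsilon>0$, returns a rational number within $\varepsilon$ of $\kappa(\cG,\cH)$.
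\end{thm}

Let $N=|S|$. A bundle is \emph{tied} if its paths also have a common end. Tied bundles $U_1,\dots,U_m$ form a \emph{chain} if each starts where the previous one ends. For a bundle $W$ and $s,t\in S$, set
\[
C_W(s,t):=\max_{\pi:\ \pi(\varnothing)=s}\big|\{p\in W\mid\pi(p)=t\}\big|,\qquad B_W:=C_W/|W| .
\]
These matrices are computable, since only the values of $\pi$ on prefixes of members of $W$ matter. In this subsection, $\|B\|$ is the largest entry of $B$, and $(B\odot B')(s,t):=\max_rB(s,r)B'(r,t)$. Note that $\|B_W\|\leq\beta(W)\leq N\|B_W\|$.

\begin{lem}[Halving]\label{lem:half}
Let $\Lambda_k:=4|Q|(2+k\log_2|F|)^{N^2+1}$. For every tied bundle $W$ of length $2k$, there is a chain $U,V$ of tied bundles of length $k$, with the same origin and end as $W$, such that $B_U\odot B_V\leq\Lambda_kB_W$.
\end{lem}

\begin{proof}
For each first half $u$ of a member of $W$, let $W_u:=\{p\mid up\in W\}$. This is a tied bundle. The \emph{type} of $u$ consists of its end node and the $N^2+1$ values
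\[
\lfloor\log_2|W_u|\rfloor,\qquad\lfloor\log_2C_{W_u}(r,t)\rfloor\quad(r,t\in S),
\]
with $\log_20=-\infty$. There are at most $\Lambda_k/4$ types. So for some type, the set $U$ of first halves of that type satisfies $\sum_{u\in U}|W_u|\geq4|W|/\Lambda_k$. Let $V=W_{u_0}$ for any $u_0\in U$. For all $u\in U$, we have $|W_u|\leq2|V|$ and $C_{W_u}\geq C_V/2$. In particular, $|U||V|\geq2|W|/\Lambda_k$.

Fix $s,r,t\in S$. Play a strategy attaining $C_U(s,r)$ for $k$ rounds. If the path so far is some $u\in U$ and the token is at $r$, continue with a strategy attaining $C_{W_u}(r,t)$. Otherwise give up. This shows that $C_W(s,t)\geq C_U(s,r)C_V(r,t)/2$. Dividing by $|U||V|$ gives $B_U(s,r)B_V(r,t)\leq\Lambda_kB_W(s,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Fix $q_0\in Q$. Let $Q_0$ be the set of nodes reached from $q_0$ by paths whose length is a multiple of the period of $\cH$. Call $K\geq1$ \emph{admissible} if, from each node of $Q_0$, the set of ends of paths of length $K$ is exactly $Q_0$. This can be checked, and it holds for all large multiples of the period because $\cH$ is strongly connected.

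Fix an admissible $K$. A \emph{choice} $\chi$ assigns to each $q\in Q_0$ a tied bundle $\chi(q)$ of length $K$ from $q$. It defines a matrix $B_\chi$ indexed by $Q_0\times S$: the entry at $((q,s),(q',t))$ is $B_{\chi(q)}(s,t)$ if $\chi(q)$ ends at $q'$, and $0$ otherwise. There are finitely many choices. By submultiplicativity, the limit
\[
r_K:=\lim_{m\to\infty}\ \min_{\chi_1,\dots,\chi_m}\|B_{\chi_1}\odot\dots\odot B_{\chi_m}\|^{1/m}
\]
exists and equals the infimum over $m$. We claim that
\begin{equation}\label{eq:sandwich}
N^{-1}\kappa^{-K}\leq r_K\leq D\,\kappa^{-K},\qquad\text{where }D:=2^{N^2+1}\Lambda_K .
\end{equation}

\emph{Lower estimate.} Starting at $q_0$, the choices $\chi_1,\dots,\chi_m$ select a chain $U_1,\dots,U_m$. Let $U$ be the bundle of all concatenations $u_1\cdots u_m$ with $u_l\in U_l$. Conditioning on the position of the token after each factor gives $B_U\leq B_{U_1}\cdots B_{U_m}$, for the ordinary product. That product is at most $N^{m-1}$ times the $\odot$-product. Hence
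\[
\beta_{mK}\leq N\|B_U\|\leq N^m\|B_{\chi_1}\odot\dots\odot B_{\chi_m}\| .
\]
Since $\beta_k^{1/k}\to1/\kappa$, the lower estimate follows.

\emph{Upper estimate.} Let $m=2^j$ with $mK>|Q|$, and take a bundle attaining $\beta_{mK-|Q|}$. Prefix it with a shortest path from $q_0$ to its origin, and extend each member in one way to length $mK$. Neither step increases $\beta$. Keeping the paths with the most frequent end, we obtain a tied bundle $W$ from $q_0$ with $\|B_W\|\leq|Q|\beta_{mK-|Q|}$.

Apply Lemma~\ref{lem:half} recursively until the pieces have length $K$. For $0\leq h<j$, it is used $2^{j-1-h}$ times with $k=2^hK$. We have $\Lambda_{2^hK}\leq2^{h(N^2+1)}\Lambda_K$ and $\sum_{h\geq0}2^{-h-1}=\sum_{h\geq0}h2^{-h-1}=1$. The resulting chain $U_1,\dots,U_m$ therefore satisfies
\[
B_{U_1}\odot\dots\odot B_{U_m}\leq D^mB_W .
\]
All its origins lie in $Q_0$. For $1\leq l\leq m$, let $\chi_l$ be any choice that assigns $U_l$ to its origin. Let $\chi_0$ assign to each node of $Q_0$ a single path to $q_0$. The entries of $B_{\chi_0}$ are at most $1$ and vanish outside the columns $(q_0,t)$. Thus
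\[
r_K^{m+1}\leq\|B_{\chi_0}\odot\dots\odot B_{\chi_m}\|\leq D^m|Q|\,\beta_{mK-|Q|}.
\]
Letting $j\to\infty$ proves \eqref{eq:sandwich}.

\emph{The algorithm.} Let $\Gamma_K$ be the finite set of max-plus matrices $\lfloor\log_2B_\chi\rfloor$, taken entrywise. Its max-plus lower spectral radius $\mu(\Gamma_K)$, defined in Appendix~\ref{sec:app}, lies between $\log_2r_K-1$ and $\log_2r_K$. By \eqref{eq:sandwich},
\[
-\frac{1+\log_2N}{K}\leq\log_2\kappa+\frac{\mu(\Gamma_K)}{K}\leq\frac{N^2+1+\log_2\Lambda_K}{K}.
\]
Both error terms are explicit and tend to $0$. Choose an admissible $K$ large enough, compute $\Gamma_K$, and approximate $\mu(\Gamma_K)$ by Theorem~\ref{thm:DGM}. This gives $\log_2\kappa$, and hence $\kappa\in[1,M]$, to any prescribed accuracy.
\end{proof}

\subsection{Undecidability of comparison up to a factor}

Theorem~\ref{thm:approx} does not decide whether $\kappa\leq\lambda$, since equality may hold. Corollary~\ref{cor:one} does so for $\lambda=1$. There are thresholds arbitrarily close to $1$ for which no algorithm exists.

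\begin{thm}\label{thm:undec}
Fix $M\geq2$ and $\lambda=(c/c')^{1/r}$, where $c,c',r$ are positive integers with $c'<c<M^r$. It is undecidable whether a given strongly connected path-complete graph $\cG$ on $\M$ satisfies
\[
\rho_{\cG_0}(\cA)\leq\lambda\,\rho_\cG(\cA)\qquad\text{for all }\cA\in\cL .
\]
\end{thm}

These thresholds are dense in $(1,M)$. They include $\sqrt2$ for two modes and $2$ for three modes. The graphs that we construct need not be edge-minimal in the sense of \cite{DDJ}.

The proof expresses lower spectral radii through comparison constants. For $\cB=(B_1,\dots,B_J)$, recall from \cite{Jun} that
\[
\check\rho(\cB):=\lim_{l\to\infty}\min_{j_1,\dots,j_l}\|B_{j_1}\cdots B_{j_l}\|_\infty^{1/l},
\]
where $\|\cdot\|_\infty$ is the maximal absolute row sum. The limit equals the infimum over $l$. To obtain random transitions in the token game, we use a \emph{jointly controlled lottery} \cite{AM}: each player picks an element of $\Z_m$, and either one alone can make the sum uniform.

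\begin{prop}\label{prop:realize}
Let $m$ be a positive integer, and let $B_1,\dots,B_J$ be nonnegative $d\times d$ matrices such that each $mB_j$ has integer entries. Suppose that all row sums lie in $(0,1]$ and that $B_1$ has no zero entry. Let $M\geq2$ and $L\geq1$ satisfy $(M-1)M^{L-1}\geq Jm$. Then one can construct a strongly connected path-complete graph $\cG$ on $\M$ with $\kappa(\cG,\cG_0)=\check\rho(\cB)^{-1/L}$.
\end{prop}

\begin{proof}
The row sums lie in $[1/m,1]$, so $1/m\leq\check\rho(\cB)\leq1$.

\emph{Construction.} For each $j\in\langle J\rangle$ and $a\in\langle d\rangle$, choose pairwise disjoint sets $I_j(a,b)\subseteq\Z_m$, $b\in\langle d\rangle$, of sizes $mB_j(a,b)$. A \emph{block} is a word of length $L$ over $\M$ that does not begin with $1$. Fix a surjection $\psi$ from the blocks onto $\langle J\rangle\times\Z_m$. Let $Y$ be the set of proper prefixes of blocks, including $\varnothing$.

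Take the nodes $(a,g,y)\in\langle d\rangle\times\Z_m\times Y$. We call $a$ the \emph{class} of the node, and we call the node a \emph{root} if $y=\varnothing$. The edges are:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item a loop with label $1$ at each root;
\item an edge with label $i$ from $(a,g,y)$ to $(a,g,yi)$, if $yi\in Y$;
\item an edge with label $i$ from $(a,g,y)$ to $(b,g',\varnothing)$, for every $g'\in\Z_m$, if $yi$ is a block with $\psi(yi)=(j,\xi)$ and $g+\xi\in I_j(a,b)$.
\end{enumerate}
Obtain $\cG$ by deleting the nodes from which no root can be reached. Since $B_1$ is positive, any root leads to any other by a suitable block. Each remaining node lies on a path between roots, so $\cG$ is strongly connected.

Call a word \emph{parsed} if it is a concatenation of blocks and single letters $1$. Every word of length $k$ is a prefix of a parsed word with at most $k/L+1$ blocks. Consider a parsed word whose blocks encode $(j_1,\xi_1),\dots,(j_l,\xi_l)$. No matrix has a zero row, so there are classes $a_0,\dots,a_l$ with $B_{j_h}(a_{h-1},a_h)>0$ for all $h$. Choose $g_{h-1}\in I_{j_h}(a_{h-1},a_h)-\xi_h$, and any $g_l$. The word then labels a path through the roots $(a_h,g_h,\varnothing)$. Hence $\cG$ is path-complete.

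\emph{Lower bound on $\kappa$.} The paths of $\cG_0$ are words. Select one block $u(j,\xi)$ in each fiber of $\psi$. For fixed $j_1,\dots,j_l$, consider the bundle
\[
W=\{1^L\,u(j_1,\xi_1)\cdots u(j_l,\xi_l)\mid\xi_1,\dots,\xi_l\in\Z_m\}.
\]
A token that survives $1^L$ is at a root. Suppose that it is at $(a,g,\varnothing)$ before block $h$. For a uniform member of $W$, the sum $g+\xi_h$ is uniform given the past. So the token reaches a root of class $b$ with conditional probability at most $B_{j_h}(a,b)$. It follows that $\beta_{(l+1)L}\leq\|B_{j_1}\cdots B_{j_l}\|_\infty$. Minimizing over the indices and letting $l\to\infty$ gives $\kappa\geq\check\rho(\cB)^{-1/L}$.

\emph{Upper bound on $\kappa$.} Choose a strategy at random as follows. Start at a uniform root, move whenever possible, and use a fresh uniform $g'$ on each edge of type (iii). Fix a parsed word as above. Before block $h$, the coordinate $g$ of a surviving token is uniform and independent of its class $a$. So the token reaches class $b$ with probability exactly $B_{j_h}(a,b)$. In that event it visits only nodes that lead to a root, so the deletion has no effect. The survival probability is
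\[
\tfrac1d\,\one^\top B_{j_1}\cdots B_{j_l}\one\geq\tfrac1d\,\check\rho(\cB)^l .
\]
Every word of length $k$ is therefore survived with probability at least $\check\rho(\cB)^{k/L+1}/d$. By averaging over any bundle, $\beta_k$ is at least this number. Thus $\kappa\leq\check\rho(\cB)^{-1/L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
We reduce from the problem in Theorem~\ref{thm:PFA}. Given $P_1,P_2$, we add a rank-one matrix, as Blondel and Tsitsiklis \cite{BT} do for the JSR. Put
\[
h:=\tfrac{21}{20}\one-\e_1,\qquad P_3:=h\,\e_2^\top,\qquad\delta:=\check\rho(P_1,P_2,P_3).
\]
For a word $w$ over $\{1,2\}$, we have $\e_2^\top P_wh=\frac{21}{20}-\e_2^\top P_w\e_1$. This number is positive, and it is less than $1$ exactly when $w$ is accepted.

If $w$ is accepted, then $P_wP_3$ has spectral radius $\e_2^\top P_wh<1$, so $\delta<1$. Suppose that no word is accepted. A product without $P_3$ fixes $\one$. Any other product satisfies
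\[
P_{w_0}P_3P_{w_1}\cdots P_3P_{w_k}\one=\Big(\prod_{0<j<k}\e_2^\top P_{w_j}h\Big)P_{w_0}h\geq\tfrac1{20}\one .
\]
So $\delta\geq1$ if and only if no word is accepted.

Let $m_0$ be a common denominator of the entries of $P_1,P_2,P_3$. Since $c'<c<M^r$, we can find $l\geq1$ such that
\[
(c'/c)^l\leq\tfrac{20}{21}\qquad\text{and}\qquad3m_0c^l\leq(M-1)M^{rl-1}.
\]
Proposition~\ref{prop:realize} applies to $B_j=(c'/c)^lP_j$, with $J=3$, $m=m_0c^l$ and $L=rl$. It yields a graph with $\kappa(\cG,\cG_0)=\lambda\,\delta^{-1/L}$. This is at most $\lambda$ if and only if no word is accepted.
\end{proof}

\subsection{Numerical example}

We finally answer the question raised in the Introduction about the gain of a particular lift.

\begin{exmp}
The example in \cite[Section 4.3]{DDJ} uses dual norms and the graph $\cG_5$ with edges
\[
(a,b,1),\ (b,a,1),\ (b,c,1),\ (b,d,1),\ (c,d,1),\ (d,a,2),\ (d,c,2),\ (d,d,2).
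\]
It is compared with the subgraph $\cG_6$ of its max lift with nodes $X=\{a,c,d\}$ and $Y=\{b,d\}$ and edges
\[
(X,Y,1),\ (Y,X,1),\ (X,X,2),\ (Y,X,2).
\]
The values reported there have ratio $1.3075/1.2716\approx1.028$. With $\varphi=(1+\sqrt5)/2\approx1.618$ and the notation of Remark~\ref{rem:dual}, we claim that
\[
\rho^\star_{\cG_5}(\cA)\leq\varphi\,\rho^\star_{\cG_6}(\cA)\qquad\text{for all }\cA\in\cL,
\]
and that the factor $\varphi$ is attained in dimension two.

Let $(v_X,v_Y)$ satisfy the dual inequalities of $\cG_6$ with rate $\gamma$, and put $w=\varphi v_X+v_Y$. Since $\varphi^2=\varphi+1$,
\[
A_1w\leq\gamma(\varphi v_Y+v_X)\leq\varphi\gamma w,\qquad A_2w\leq\gamma(\varphi+1)v_X\leq\varphi\gamma w .
\]
Placing $w$ at every node of $\cG_5$ proves the inequality. For sharpness, take
\[
A_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\1&1\end{bmatrix}.
\]
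The vectors $v_X=(\varepsilon,1)^\top$ and $v_Y=(1,\varepsilon)^\top$ have rate $1+\varepsilon$ for $\cG_6$. As $A_2$ has eigenvalue $1$, we get $\rho^\star_{\cG_6}(\cA)=1$. Now let $(w_s)$ have rate $\gamma$ for $\cG_5$, and let $\omega=w_d(1)+w_d(2)$. The edges $(d,d,2)$, $(d,c,2)$ and $(c,d,1)$ give
\[
\omega\leq\gamma w_d(2),\qquad\omega\leq\gamma w_c(2)\leq\gamma^2w_d(1).
\]
Hence $\gamma^{-1}+\gamma^{-2}\leq1$, that is, $\gamma\geq\varphi$. \hfill$\triangle$
\end{exmp}

\section{Conclusion}

For copositive norms, the order on strongly connected path-complete graphs is the lossless case of an exact quantitative comparison. The worst-case ratio of two bounds is the growth rate of a token game, and a concave formula achieves it for all positive systems at once. Allowing a loss has two consequences. Sums and minima no longer supply all the optimal formulas, and exact comparison becomes undecidable, although approximation remains possible.

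Several questions are left open. We do not know whether finite expressions in sums, minima and weighted geometric means always approach $\kappa$. Nor do we know whether Theorem~\ref{thm:undec} holds for edge-minimal graphs. Finally, the algorithm of Theorem~\ref{thm:approx} is not meant to be practical, and efficient methods for useful classes of graphs remain to be found.

\appendix
\section{Two Results from Automata Theory}\label{sec:app}

For square matrices over $\Z\cup\{-\infty\}$, let $(X\otimes X')(s,t):=\max_r\big(X(s,r)+X'(r,t)\big)$. The \emph{max-plus lower spectral radius} of a finite set $\Gamma$ of such matrices is
\[
\mu(\Gamma):=\inf\Big\{\tfrac1m\max_{s,t}(X_1\otimes\dots\otimes X_m)(s,t)\ \Big|\ m\geq1,\ X_1,\dots,X_m\in\Gamma\Big\}.
\]
It is called the joint spectral radius in \cite{DGM}. The following result of Daviaud, Guillon and Merlet rests on the work of Colcombet and Daviaud \cite{CD}.

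\begin{thm}[Theorem 5 in \cite{DGM}]\label{thm:DGM}
There is an algorithm that, given $\Gamma$ and an integer $k\geq1$, computes $\alpha\in\mathbb Q\cup\{-\infty\}$ with $\alpha-1/k\leq\mu(\Gamma)\leq\alpha+1/k$.
\end{thm}

The second result is a form of the undecidability of emptiness for probabilistic automata. It is due to Hirvensalo \cite{Hir}, with the matrix size given by Rote. For a word $w=j_1\cdots j_l$, write $P_w=P_{j_1}\cdots P_{j_l}$.

\begin{thm}[Theorem 6 in \cite{Rote}]\label{thm:PFA}
Given two rational row-stochastic $20\times20$ matrices $P_1,P_2$ with positive entries, it is undecidable whether some word $w$ over $\{1,2\}$ is \emph{accepted}, that is, satisfies $\e_2^\top P_w\e_1>1/20$.
\end{thm}

\begin{thebibliography}{99}
\small

\bibitem{AJPR} A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo, and M.~Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. \emph{SIAM J. Control Optim.}, 52(1):687--717, 2014.

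\bibitem{AM} R.~J. Aumann and M.~B. Maschler, with R.~E. Stearns. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{BL} A.~Bedi and K.~Lehtinen. Explorability in pushdown automata. arXiv:2511.04048, 2025.

\bibitem{BN} V.~D. Blondel and Yu.~Nesterov. Computationally efficient approximations of the joint spectral radius. \emph{SIAM J. Matrix Anal. Appl.}, 27(1):256--272, 2005.

\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.}, 41(2):135--140, 2000.

\bibitem{CD} T.~Colcombet and L.~Daviaud. Approximate comparison of distance automata. In \emph{Proc. STACS}, 2013.

\bibitem{DGM} L.~Daviaud, P.~Guillon, and G.~Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. In \emph{Proc. MFCS}, 2017. Numbering as in arXiv:1612.02647.

\bibitem{DDJ} V.~Debauche, M.~Della Rossa, and R.~M. Jungers. Comparison of path-complete Lyapunov functions via template-dependent lifts. arXiv:2110.13474, 2021.

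\bibitem{DDJ22} V.~Debauche, M.~Della Rossa, and R.~M. Jungers. Necessary and sufficient conditions for template-dependent ordering of path-complete Lyapunov methods. In \emph{Proc. HSCC}, 2022.

\bibitem{DDJ23} V.~Debauche, M.~Della Rossa, and R.~M. Jungers. Characterization of the ordering of path-complete stability certificates with addition-closed templates. In \emph{Proc. HSCC}, 2023.

\bibitem{GS} S.~Gaubert and N.~Stott. A convergent hierarchy of non-linear eigenproblems to compute the joint spectral radius of nonnegative matrices. arXiv:1805.03284, 2018.

\bibitem{GP} N.~Guglielmi and V.~Protasov. Exact computation of joint spectral characteristics of linear operators. \emph{Found. Comput. Math.}, 13:37--97, 2013.

\bibitem{HIK} E.~Hazard, O.~Idir, and D.~Kuperberg. Explorable parity automata. arXiv:2410.23187, 2024.

\bibitem{HPT} T.~A. Henzinger, K.~Prakash, and K.~S. Thejaswini. Resolving nondeterminism with randomness. arXiv:2502.12872, 2025.

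\bibitem{Hir} M.~Hirvensalo. Improved undecidability results on the emptiness problem of probabilistic and quantum cut-point languages. In \emph{Proc. SOFSEM}, 2007.

\bibitem{JJ} W.~Jongeneel and R.~M. Jungers. Ordering and refining path-complete Lyapunov functions through composition lifts. arXiv:2503.18189, 2025.

\bibitem{Jun} R.~M. Jungers. \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

\bibitem{Lov} L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Math.}, 13:383--390, 1975.

\bibitem{NJ} L.~Ninite and R.~M. Jungers. Iterative graph lifting for automatic design of path-complete stability certificates. arXiv:2607.00637, 2026.

\bibitem{PPS} S.~Paul, D.~Purser, S.~Schewe, Q.~Tang, P.~Totzke, and D.-D. Yen. Resolving nondeterminism by chance. arXiv:2504.10234, 2025.

\bibitem{PAAJ} M.~Philippe, N.~Athanasopoulos, D.~Angeli, and R.~M. Jungers. On path-complete Lyapunov functions: geometry and comparison. \emph{IEEE Trans. Automat. Control}, 64(5):1947--1957, 2019.

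\bibitem{PJ} M.~Philippe and R.~M. Jungers. A complete characterization of the ordering of path-complete methods. In \emph{Proc. HSCC}, 2019.

\bibitem{PJB} V.~Yu. Protasov, R.~M. Jungers, and V.~D. Blondel. Joint spectral characteristics of matrices: a conic programming approach. \emph{SIAM J. Matrix Anal. Appl.}, 31(4):2146--2162, 2010.

\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Rote} G.~Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, version of June 7, 2024.

\end{thebibliography}

\end{document}
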